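# LINEAR COMPLEMENTARITY, DEGREE, AND CRAMER'S RULE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The data of a linear complementarity problem are a real $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$. A solution is a pair $x,y\in\mathbb R^n$ with

$$x-My=q,\qquad x\ge 0,\quad y\ge 0,\qquad x_iy_i=0\quad(1\le i\le n).\tag{1}$$

One calls $M$ a $\mathcal Q$-matrix if solutions exist for every $q$. Eaves and Scarf [E-S] recast (1) as the inversion of a map that is linear on each orthant, and Howe [H] studied such maps by means of their degree. His central result ([H], Theorems 4.1 and 4.2, with the index formula behind them) concerns maps that vanish only at the origin. For these, the signed number of preimages is the same at all regular values, and it does not change when the map is deformed within the class. This number therefore fixes the parity of the number of solutions at regular values, and if it is non-zero then $M$ is a $\mathcal Q$-matrix.

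Howe obtains the theorem by quoting the general theory of the Brouwer degree, as do more recent treatments such as [Ra] and [P-G-S]. There are also direct arguments, which follow a path in general position and examine what happens at the faces of the cones it crosses. See Murty [Mu] for the parity, and [E-S] and [C-P-S, Chapter 6] for the signs.

The aim of this paper is a proof that needs neither general degree theory nor an analysis of crossings. We write the signed count as an integral. Cramer's rule splits the derivative of this integral into $n$ terms, and each term vanishes by the fundamental theorem of calculus. The integral is that of Heinz [He], whose analytic approach to degree (see also [La], [Ma]) is the closest earlier work. Our contribution is to observe that for complementarity maps it can be used directly, without smoothing, second derivatives or Sard's theorem. Singular linear pieces are allowed and need no separate argument.

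Section 2 describes the maps, and Section 3 proves the theorem. Section 4 deduces the statements about (1), together with Howe's three theorems on sign patterns. Section 5 recovers the exponential growth of the degree. Those two sections use known arguments, and are included so that these results too are free of quoted topology. Section 6 compares the proof with its predecessors.

## 2. Geometry of the Linear Complementarity Problem

We keep the terminology of [H]. Let $\mathcal P$ be the space of continuous maps $T:\mathbb R^n\to\mathbb R^n$ that agree on each closed orthant $Q$ with a matrix $T_Q$. Put $\ell^i=T(e^i)$ and $m^i=-T(-e^i)$, where the $e^i$ are the standard basis vectors. Then

$$T(z)=\sum_{i=1}^n f_i(z_i),\qquad f_i(s)=\begin{cases}s\,\ell^i,& s\ge0,\\ s\,m^i,& s\le 0.\end{cases}\tag{2}$$

The $2n$ vectors $\ell^i,m^i$ are arbitrary and serve as coordinates on $\mathcal P$. By (2), *the $i$-th column of the Jacobian matrix $T'(z)$ is $f_i'(z_i)$, and no other column involves $z_i$.*

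Write $P_M$ for the map with $\ell^i=e^i$ and with $m^i$ the $i$-th column of $M$. The substitution $z=x-y$ identifies the solutions of (1) with those of $P_M(z)=q$. The determinants of the matrices $(P_M)_Q$ are the principal minors of $M$, the empty minor being $1$.

Let $\mathrm{WND}\mathcal P$, the set of *weakly non-degenerate* maps, consist of those $T\in\mathcal P$ that vanish only at $0$. It contains the set $\mathrm{ND}\mathcal P$ of maps for which every $T_Q$ is non-singular.

A point $q$ is a *regular value* of $T$ if $T'(z)$ exists and is non-singular whenever $T(z)=q$. In particular, points outside the image are regular values.

Cut $\mathbb R^n$ along those hyperplanes $z_i=0$ for which $\ell^i\ne m^i$, and call the resulting closed cones *cells*. Usually these are just the orthants. On a cell $C$ the map $T$ agrees with a matrix $T_C$, and by (2) it is differentiable exactly at the interior points of cells. Each $T(C)$ is a finitely generated cone, hence closed.

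**Lemma 2.1.** *The regular values of $T\in\mathcal P$ are dense. If $q$ is a regular value, the points of $T^{-1}(q)$ correspond one-to-one to the cells $C$ with $q\in T(C)$, and $q$ is interior to $T(C)$ for each such cell.*

*Proof.* The non-regular values lie in finitely many proper subspaces, namely the ranges of the singular $T_C$ and the images of the coordinate hyperplanes under all the $T_C$.

Suppose $q$ is regular and $T(z)=q$ with $z\in C$. Then $z$ is interior to $C$ and $T_C$ is non-singular. So $z$ lies in no other cell, $C$ contains no other preimage of $q$, and $q$ is interior to $T(C)$. ∎

## 3. Degree Theory

**Theorem 3.1.** *Let $T\in\mathrm{WND}\mathcal P$.*

a) *The integer*

$$\deg T=\sum_{z\in T^{-1}(q)}\operatorname{sign}\det T'(z)\tag{3}$$

*is the same for all regular values $q$.*

b) *The function $\deg$ is constant on each connected component of $\mathrm{WND}\mathcal P$.*

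c) *The number of preimages of any regular value is congruent to $\deg T$ modulo $2$. If $\deg T\neq0$, then $T$ is surjective.*

*Proof.* Fix a $C^1$ function $\varphi$ on $\mathbb R^n$ that vanishes outside the unit ball and has integral $1$. For any $q\in\mathbb R^n$ put

$$D(T,q)=\int_{\mathbb R^n}\varphi\big(T(z)-q\big)\,\det T'(z)\,dz.\tag{4}$$

The coordinate hyperplanes have measure zero and are ignored. Since $T$ is positively homogeneous and has no zero on the unit sphere, we have $\|T(z)\|\ge c\|z\|$ for some $c>0$, and one $c$ serves for all maps near $T$. Thus, locally in $(T,q)$, the integrand is uniformly bounded and vanishes outside a fixed ball. It follows that $D$ is continuous in $T$ and may be differentiated in $q$ under the integral sign.

*First, $D(T,q)$ does not depend on $q$.* Fix a vector $v$, and let $\Delta_i(z)$ be the determinant of $T'(z)$ with its $i$-th column replaced by $v$. Cramer's rule, in the form valid for every square matrix, says

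$$\big(\det T'(z)\big)\,v=\sum_{i=1}^n\Delta_i(z)\,f_i'(z_i).$$

Take the inner product with $\nabla\varphi(T(z)-q)$ and integrate. Writing $g(z)=\varphi(T(z)-q)$, we obtain

$$-\frac{d}{ds}\Big|_{s=0}D(T,q+sv)=\sum_{i=1}^n\int_{\mathbb R^n}\Delta_i(z)\,\frac{\partial g}{\partial z_i}(z)\,dz.\tag{5}$$

In the $i$-th term, integrate first over $z_i$. The factor $\Delta_i$ does not depend on $z_i$, because the only column involving $z_i$ has been replaced. As a function of $z_i$, the function $g$ is continuous, piecewise $C^1$ and compactly supported, so its derivative has integral zero. Hence every term of (5) vanishes.

*Second, $D(T,\cdot)$ equals the sum (3).* A linear change of variables on each cell gives, for all $q$ and $\lambda$,

$$D(T,\lambda q)=\sum_C(\operatorname{sign}\det T_C)\int_{T(C)}\varphi(w-\lambda q)\,dw.\tag{6}$$

Singular cells contribute zero to both sides. Now let $q$ be regular. By Lemma 2.1, each closed cone $T(C)$ either misses $q$ or contains it in its interior. For large $\lambda$, the cone accordingly misses or contains the whole unit ball about $\lambda q$, and its integral in (6) is $0$ or $1$. The right side of (6) is then the sum (3).

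So the sum (3) equals $D(T,0)$ for every regular $q$, which proves a). As a function of $T$, the number $D(T,0)$ is continuous and integer-valued, which proves b). Finally, each term of (3) is $\pm1$, and a point omitted by $T$ is a regular value for which (3) is an empty sum. This proves c). ∎

*Remark.* Formula (3) is the usual index formula for the degree of the map $z\mapsto T(z)/\|T(z)\|$ of the unit sphere, so our integer is the one used in [H]. The proof also yields Kronecker's description of that degree as a signed area. Take $\varphi$ radial and $q=0$ in (6), and let $\omega(K)$ be the fraction of the unit sphere lying in the cone $K$. Then

$$\deg T=\sum_C(\operatorname{sign}\det T_C)\,\omega\big(T(C)\big).$$

## 4. Applications to Linear Complementarity

The following corollary completes the proof of Theorems 4.1 and 4.2 of [H].

**Corollary 4.1.** *Suppose $P_M\in\mathrm{WND}\mathcal P$. For every regular value $q$, the number of solutions of (1) has the parity of $\deg P_M$. If $\deg P_M\ne0$, then $M$ is a $\mathcal Q$-matrix. In particular:*

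a) *If the number of solutions is odd for all $q$ in a non-empty open set, then $\deg P_M$ is odd and $M$ is a $\mathcal Q$-matrix.*

b) *If $M$ is not a $\mathcal Q$-matrix, the number of solutions is even for every regular value $q$.*

*Proof.* Apply Theorem 3.1c) to $P_M$. For a), note that the open set contains a regular value by Lemma 2.1. ∎

The *sign pattern* of $T\in\mathrm{ND}\mathcal P$ is the function $Q\mapsto\operatorname{sign}\det T_Q$. A *semiorthant* is a set defined by conditions $z_i\ge0$ or $z_i\le 0$ on some, possibly none, of the coordinates. If exactly one coordinate is restricted, it is a *halfspace*.

Howe proves the next result using local degrees. Multilinearity of the determinant is enough, by a device familiar from work on interval matrices and generalized $P$-matrices ([Ro], [S-G]).

**Theorem 4.2** ([H], Theorem 4.9). *If the sign pattern of $T\in\mathrm{ND}\mathcal P$ is constant on the orthants of a semiorthant $S$, then $T$ is injective on $S$.*

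*Proof.* Let $z,w\in S$. By (2), $T(z)-T(w)=A(z-w)$, where the $i$-th column of $A$ is $\theta_i\ell^i+(1-\theta_i)m^i$ with $0\le\theta_i\le1$. We may take $\theta_i=1$ where $S$ requires $z_i\ge0$, and $\theta_i=0$ where it requires $z_i\le0$. Expanding by columns, we see that $\det A$ is a convex combination of the numbers $\det T_Q$ with $Q\subseteq S$. Hence $\det A\ne0$. ∎

For the next two results we follow Howe's deductions, with Theorem 3.1 in place of the quoted theory.

**Theorem 4.3** ([H], Theorem 4.5). *Let $M$ have non-zero principal minors, and let $E$ be diagonal with diagonal entries $\pm1$. Then $P_M$ and $P_E$ lie in the same component of $\mathrm{ND}\mathcal P$ if and only if their sign patterns agree. In that case $\deg P_M$ is $1$ for $E=I$ and $0$ otherwise.*

*Proof.* Sign patterns are constant on components, by continuity. Conversely, if the patterns agree, all principal minors of $EM$ are positive. For an index set $K$ and $0\le t\le 1$, the corresponding principal minor of $tI+(1-t)EM$ is

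$$\sum_{J\subseteq K}t^{|K|-|J|}(1-t)^{|J|}\det (EM)_{JJ}>0 .$$

So the matrices $tE+(1-t)M$ give a path from $P_M$ to $P_E$ in $\mathrm{ND}\mathcal P$. The map $P_I$ is the identity. If $E_{ii}=-1$, the $i$-th coordinate of $P_E(z)$ is $|z_i|$, so $P_E$ is not surjective. Theorem 3.1 now gives the degrees. ∎

**Theorem 4.4** ([H], Theorem 4.10). *If the sign pattern of $T\in\mathrm{ND}\mathcal P$ equals $\varepsilon$ on all orthants of a halfspace $S$, then $\deg T$ is $0$ or $\varepsilon$.*

*Proof.* Some vector $u=\pm e^i$ belongs to every orthant $Q\subseteq -S$. For each such $Q$ we have $T_Q^{-1}(-T(u))=-u\notin Q$. Thus the closed set $T(-S)$ omits $-T(u)$, and so it omits some regular value. By Theorem 4.2 this value has at most one preimage, and that preimage contributes $\varepsilon$ to (3). ∎

## 5. Degree Computations

Proposition 5.3 of [H] constructs maps in $\mathrm{ND}\mathcal P$ of degree at least $2^{2n/5-2}$, using direct sums. Morris [Mo] and Stewart [St] later found families of higher degree. The example below is of their kind, and we claim no novelty for it. For $k=1$ it is half of Howe's matrix $M_{n,n}$.

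**Proposition 5.1.** *Let $k$ be an integer with $0\le k<n$, and put $a=k+\frac12$. Let $M=\mathbf 1\mathbf 1^{\mathsf T}-aI$, where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Then $P_M\in\mathrm{ND}\mathcal P$ and*

$$\deg P_M=(-1)^k\binom{n-1}{k}.\tag{7}$$

*Consequently some $T\in\mathrm{ND}\mathcal P$ has $\deg T\ge 2^{n-1}/n\ge2^{2n/5-2}$.*

*Proof.* A principal submatrix of order $j\ge1$ has the eigenvalue $j-a$ once and the eigenvalue $-a$ with multiplicity $j-1$. It is therefore non-singular, and for $j\le k$ its determinant has sign $(-1)^j$.

For $q=\mathbf 1$, the equation in (1) reads $x+ay=(1+\sum_i y_i)\mathbf 1$. So the solutions are the pairs with $y_i=t$, $x_i=0$ on an index set $K$ and $y_i=0$, $x_i=at$ off $K$, where $t>0$ and $(a-|K|)t=1$. There is one for each $K$ with $|K|\le k$. No coordinate of $x-y$ vanishes, so $\mathbf 1$ is a regular value, and (3) gives

$$\deg P_M=\sum_{j=0}^k(-1)^j\binom nj=(-1)^k\binom{n-1}k .$$

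The $n$ numbers $\binom{n-1}{k}$ sum to $2^{n-1}$, so one of them is at least $2^{n-1}/n$. If the corresponding degree is negative, follow $P_M$ by a reflection, which reverses every sign in (3). The last inequality holds because $n\le 2^{1+n/2}$. ∎

## 6. Remarks on the Proof

The deduction of Theorem 3.1 in [H] is short because the index formula and homotopy invariance are assumed there. The proper comparison is with arguments that establish these facts. We know of three kinds.

1. *Topological arguments* use homology, or else Sard's theorem and the classification of one-dimensional manifolds, as in [G-P]. The second route also needs an approximation step, since $T$ is not smooth.

2. *Analytic arguments* ([He], [La], [Ma]) start from integrals like (4) for smooth maps. They rest on the identity $\sum_i\partial\Delta_i/\partial z_i=0$, or its equivalent for differential forms, which comes from a cancellation of mixed second derivatives. Non-smooth maps are reached afterwards by approximation. For the maps (2), each $\Delta_i$ separately is independent of $z_i$, even across the breaks. Both the cancellation and the approximation disappear.

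3. *Piecewise linear arguments* ([Mu], [E-S], [C-P-S]) also use the fact that neighboring orthants share $n-1$ columns. They must choose a path avoiding the faces of codimension two, and distinguish whether adjacent image cones lie on the same side or on opposite sides of their common facet. Singular pieces must be excluded, perturbed or treated separately. Here the single identity (5) replaces all these steps. It holds at every $q$, in every direction, and for every weakly non-degenerate $T$.

The same integral also gives invariance under deformation, merely by being continuous in $T$. The tools used in Section 3 are Cramer's rule, Fubini's theorem, linear substitution, and passage to the limit under an integral over a bounded set.

The proof is specific to maps of the form (2) and does not construct the degree of a general continuous map. Unlike path following, it supplies no procedure for finding a solution of (1).
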